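# The Critical Temperature of Graduated Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graduation replaces an activation $\phi(t)$ by $\phi(\tau t)/\tau$ for a temperature $\tau>0$. It was introduced in the AGGLIO method to enlarge the basin of convexity of a single neuron. This paper asks whether graduation can remove spurious local minima, and how low the temperature must be. It answers this for the unregularized squared loss of a two-layer network of width $k$ with an orthonormal gold model and Gaussian covariates. If $\phi'(0)\phi''(0)\phi'''(0)\neq0$, the critical temperature is $\Theta(1/\sqrt k)$. Below $c/\sqrt k$, every stationary point in a ball of radius $c/\tau$ is either the gold model or a strict saddle. Between $C/\sqrt k$ and a constant, there is a spurious minimum in which one neuron is flipped. Softplus, SiLU and GeLU violate the condition, and for $k\geq7$ they have spurious minima at all low temperatures. Adding a generic fixed bias restores the condition.

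## 1 Introduction

Dey, Mukhoty and Kar [1] train a generalized linear model $x\mapsto\phi(w^\top x)$ through the graduated activations $\phi_\tau(t)=\phi(\tau t)/\tau$. They show that a temperature of order $1/r$ makes the squared loss strongly convex within distance $r$ of the gold model $w_*$. They leave hidden layers to future work.

A single neuron cannot show whether graduation removes local minima. With noiseless labels, the derivative of the loss along $w-w_*$ is a positive multiple of
$$\mathbb E\big[\phi'(w^\top x)\,(\phi(w^\top x)-\phi(w_*^\top x))\,(w-w_*)^\top x\big].$$
This is positive when $\phi'>0$ and $w\ne w_*$, so there is nothing to remove. A sum of $k$ neurons is different: with the ReLU it has spurious local minima even for an orthonormal gold model [2]. This suggests a question.

> *Is there a temperature below which a graduated network has no spurious local minima, and how does it depend on the width?*

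**Key Idea.** At low temperature, the linear and quadratic parts of the residual dominate the loss. They force the weight matrix close to the group
$$\mathcal G=\{Q\in O(k):Q\mathbf 1=\mathbf 1\},$$
on which the next nonzero term determines the landscape. If that term is cubic, the loss rewards $\sum_{ij}Q_{ij}^3$. This function has no spurious local maxima on $\mathcal G$, but its weakest saddles have curvature only of order $1/k$. Higher-order terms have relative size $\tau^2$, and they turn one of these saddles into a minimum of the loss once $\tau^2\gg1/k$.

**Contributions.** This paper proves three results.

1. For generic activations, the loss has no spurious local minima in the ball of radius $r\geq\sqrt k$ whenever $\tau\le c/r$ (Theorem 4).
2. The resulting temperature $1/\sqrt k$ is optimal up to a constant, for every generic activation (Theorem 6).
3. Centered rectifiers such as softplus have spurious minima at all low temperatures when $k\geq7$ (Theorem 7).

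To the best of our knowledge, the first result is the first benign-landscape theorem for this loss that covers every width and a non-quadratic activation without extra neurons, a skip connection or a regularizer.

## 2 Related Works

**Spurious Minima.** Safran and Shamir [2] certified spurious minima of the ReLU loss for $6\le k\le20$. Arjevani and Field [3] used permutation symmetry to construct families of such minima, and Huang et al. [4] organize them by the number of anti-aligned neurons. The minima in Theorems 6 and 7 have shapes familiar from these works, and the search within a symmetric subspace is borrowed from [3]. What is new here is their dependence on the temperature.

**Benign Landscapes.** Global results are known for quadratic activations [5], for two ReLU neurons [6], and for planar gold models with a skip connection [7]. For general activations, [8] proves strong convexity near the gold model and reaches that region by a tensor method. Ge, Lee and Ma [9] expand the squared loss into tensor-matching terms, as is also done here, but obtain a benign landscape by designing a different objective.

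**Moment Hierarchies.** The idea that a small signal makes an objective match moments one order at a time was developed for Gaussian mixtures and orbit recovery in [10, 11]. Locating the critical temperature requires a version of it that is uniform in the width.

**Optimization over Orthogonal Matrices.** Boumal [12] and Jin [13] proved that $\sum Q_{ij}^4$ has no spurious local maxima on $O(k)$. Lemma 3 adapts the test direction of [13], a rotation determined by a largest entry. The cubic problem needs a different estimate, because its terms have both signs and its curvature can vanish as $k$ grows. The cubic problem for a single vector was solved in [14].

## 3 Problem Setting

Let $d\geq k\geq2$ and $x\sim\mathcal N(0,I_d)$. The gold model has orthonormal rows, so after a rotation it is $V=[I_k\ \ 0]$. Activations are smooth, with every derivative of order at least one bounded. We write $\phi_n=\phi^{(n)}(0)$.

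**Definition 1 (Graduated Objective).** For $W\in\mathbb R^{k\times d}$ with rows $w_i$, let
$$R(x)=\sum_{i=1}^k\phi_\tau(w_i^\top x)-\sum_{j=1}^k\phi_\tau(x_j),\qquad \mathcal L_\tau(W)=\tfrac12\,\mathbb E\,R(x)^2 .$$

As in the noiseless setting of [1], the graduated label is the output of the graduated gold model. For $k>1$ it cannot be computed from the original label alone, but it can be obtained by querying the gold network at $\tau x$. Equivalently, $\mathcal L_\tau$ is a rescaling of the ordinary loss with gold model $\tau V$.

The $k!$ row permutations of $V$ all have zero loss. Convexity on large balls is therefore too much to ask, and the following notion replaces it.

**Definition 2 (Benign Landscape, Critical Temperature).** An objective is *benign at radius $r$* if every point with $\|W\|_F\le r$, zero gradient and positive semidefinite Hessian is a row permutation of $V$. The *critical temperature* $\tau_*$ is the supremum of all $\tau_0\geq0$ such that $\mathcal L_\tau$ is benign at radius $2\sqrt k$ for every $\tau\in(0,\tau_0]$.

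An activation is *generic* if $\phi_1\phi_2\phi_3\ne0$. It is a *centered rectifier* if $\phi(t)-\phi(-t)$ is linear and $\phi_1\phi_2\phi_4\neq0$. Softplus, SiLU and GeLU are centered rectifiers.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\circ$ for entrywise products and powers. Let $u=\mathbf 1/\sqrt k$ and $P=I-uu^\top$. A term $O(\cdot)$ bounds vectors in $|\cdot|$ and matrices in $\|\cdot\|$. Constants depend only on $\phi$ unless stated otherwise.

## 4 Off-center Graduation: Method Description

A centered rectifier can be made generic by graduating it about a point other than the origin. For example, $\phi(t)=\ln(1+e^{t+b})$ is generic for every $b\neq0$. For every $b$, its graduation $\phi_\tau$ tends to the ReLU as $\tau\to\infty$. Thus the centered and off-center families both end at the objective of [2], although they behave differently at low temperature.

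The off-center case rests on a rotation that escapes the saddles of $\sum Q_{ij}^3$. Let $c_0>0$ be a small absolute constant. Call $(i,j)$ a *pivot* of $Q\in\mathcal G$ if $Q_{ij}>0$ and one of the following holds:

- **(a)** $Q_{ij}$ is a largest entry of both row $i$ and column $j$.
- **(b)** Every entry of row $i$ and column $j$ is at most $c_0/\sqrt k$.

For a pivot, put
$$n_1=PQ^\top e_i,\qquad e=Pe_j,\qquad t=\frac{kQ_{ij}-1}{k-1},\qquad s=\sqrt{1-t^2}.$$
Here $t$ and $s$ are the cosine and sine of the angle between $n_1$ and $e$. If $s>0$, let
$$A=\frac{n_1e^\top-en_1^\top}{(1-1/k)\,s},\qquad f(\theta)=\frac13\sum_{a,b}(Qe^{\theta A})_{ab}^3 .$$
The matrix $A$ generates a unit-speed rotation in one plane, and $A\mathbf 1=0$.

**Lemma 3 (Escape Direction).** At a pivot with $s>0$, if $|f'(0)|\le \frac{s}{2k}$, then $f''(0)\geq\frac1{2k}$.

The proof is in Appendix A.

## 5 Theoretical Guarantees

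### 5.1 Generic Activations

**Theorem 4.** For every generic $\phi$ there is $c>0$ such that, for all $d\geq k\geq2$, $r\geq\sqrt k$ and $0<\tau\le c/r$, the objective $\mathcal L_\tau$ is benign at radius $r$. Its Hessian is positive definite at each row permutation of $V$.

The proof is in Appendices B and C. It shows that the rule $\tau\lesssim1/r$ of [1] survives a hidden layer, with convexity replaced by the absence of spurious minima.

**Corollary 5.** Let $\phi$ be generic.

1. There is $c'>0$ such that, if $\tau\le c'/\sqrt k$, no continuous descent path starting in $\|W\|_F\le1$ leaves the benign ball $\|W\|_F\le c/\tau$.
2. Fix $k,d,r,\tau$ as in Theorem 4. Almost surely, the empirical graduated objective on $n$ i.i.d. covariates is benign at radius $r$ for all large $n$.

*Proof.* We may take $c$ small. On the sphere $\|W\|_F=c/\tau$, estimate (B.5) gives $\mathcal L_\tau\geq\frac12(\mathbb ER)^2\geq c^4/(32\tau^2)$. At the starting point, (B.5) and (B.6) give $\mathcal L_\tau=O(k)$. This proves the first claim.

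For the second, empirical gradients and Hessians converge uniformly on compact sets. Near a permutation of $V$, the empirical objective is eventually strongly convex and vanishes at that permutation. On the rest of the ball, $\|\nabla\mathcal L_\tau\|_F+(-\lambda_{\min}(\nabla^2\mathcal L_\tau))_+$ is bounded away from zero by compactness. ∎

**Theorem 6.** For every generic $\phi$ there are $c,C>0$ such that, whenever $C/\sqrt k\le\tau\le c$, the objective $\mathcal L_\tau$ has a local minimum $W$ with positive loss and $\|W-V\|_F\le3$.

The proof is in Appendix D. Theorems 4 and 6 together give
$$\tau_*=\Theta(1/\sqrt k)\quad\text{as }k\to\infty,\text{ uniformly in }d\geq k.$$

### 5.2 Centered Rectifiers

**Theorem 7.** Let $\phi$ be a centered rectifier and $k\geq7$. For all sufficiently small $\tau$, the objective $\mathcal L_\tau$ has a local minimum with positive loss, which tends to $(2uu^\top-I)V$ as $\tau\to0$. Hence $\tau_*=0$.

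*Proof.* Constants in this proof may depend on $k$ and $d$. Let $Q_*=2uu^\top-I$ and $b=2/k$. For skew $A$ with $A\mathbf 1=0$ we have $Q_*A=-A$. The function $\sum(Q_*e^{\theta A})_{ij}^4$ therefore has zero derivative at $\theta=0$, and its second derivative is
$$4\big(3b^2+(b-1)^3-b^3\big)\|A\|_F^2=4(6/k-1)\|A\|_F^2 .$$
So $Q_*$ is a strict local maximizer of $\sum Q_{ij}^4$ on $\mathcal G$. Choose a closed ball $\mathcal B$ around $Q_*V$ in which it is the unique maximizer.

Let $a_n(z)=\mathbb E\,\phi^{(n)}(\tau\sqrt z\,x_1)$. The Hermite expansion of $R$ gives
$$\mathcal L_\tau(W)=\sum_{n\geq0}\frac{\tau^{2n-2}}{2\,n!}\Big\|\sum_ia_n(|w_i|^2)w_i^{\otimes n}-a_n(1)\sum_{j\le k}e_j^{\otimes n}\Big\|_F^2 .$$
The term $n=3$ vanishes because $\phi'''$ is odd. On $\mathcal B$, the terms $n\geq5$ sum to at most $\mathbb E\|\nabla_x^5R\|_F^2=O(\tau^8)$. Hence
$$\mathcal L_\tau(Q_*V)=\frac{\tau^6\phi_4^2}{24}\Big(k-\sum(Q_*)_{ij}^4\Big)+O(\tau^8).$$

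Let $W_\tau$ minimize $\mathcal L_\tau$ on $\mathcal B$. The terms $n=1,2$ force any limit point of $W_\tau$ to be $QV$ with $Q\in\mathcal G$. The term $n=4$ forces $\sum Q_{ij}^4\geq\sum(Q_*)_{ij}^4$, so $Q=Q_*$. For small $\tau$, the point $W_\tau$ is therefore interior to $\mathcal B$ and its term $n=4$ is positive. ∎

## 6 Conclusion and Future Work

For generic activations, graduation removes the spurious minima of a two-layer network in a ball of radius $c/\tau$, and the required temperature is of order $1/\sqrt k$. For the usual centered rectifiers it does not. The results concern orthonormal gold models with fixed, equal output weights. Questions left open include **1)** the centered sigmoid, which has $\phi_2=0$ and belongs to neither class, **2)** non-orthogonal gold models, and **3)** explicit sample and iteration bounds.

## A Proof of Lemma 3

### A.1 A Variance Inequality

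For a nonzero vector $y$, choose a coordinate $b$ with probability $y_b^2/|y|^2$. Let $\sigma(y)$ and $v(y)$ be the mean and variance of $y_b$.

**Lemma 8.** Let $0\le t<1$. Let $y_1,y_2$ be nonzero vectors with $|y_l|^2\le1-t^2$ and all coordinates at most $t$. Put $\mu_l=t-\sigma(y_l)$, and let $\mu$ and $\bar v$ be the averages of $\mu_l$ and $v(y_l)$ over $l=1,2$. If $\mu\le1$, then
$$\bar v\le\mu(1-t\mu)-(t^2-\tfrac12)_+(1-\mu).$$

*Proof.* Write $\operatorname{diag}(y)$ in an orthonormal basis starting with $y/|y|$. Its first row and column show that $|y|^2\geq\sigma^2+2v$. Averaging gives
$$\bar v\le\tfrac12\big(1-t^2-(t-\mu)^2\big)=\mu(1-t\mu)-q(\mu),\tag{A.1}$$
where $q(\mu)=(1-t)\mu+(\frac12-t)\mu^2+t^2-\frac12$. The same bound holds for each $y_l$ separately.

For $t\geq\frac12$, the function $q$ is concave, with $q(0)=t^2-\frac12$ and $q(1)=(1-t)^2$. This settles the case $t^2\geq\frac12$, so assume $t^2<\frac12$.

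Let $\mu_0=\frac{1-t}{1+t}$. For $t\geq\frac23$ we have $\mu_0\le\frac15$ and
$$q(\mu_0)\geq\frac{(1-t)^2}{1+t}-\frac{t-1/2}{25}+t^2-\frac12\geq\frac1{225},$$
since the middle expression increases with $t$. Thus $q\geq0$ on $[\mu_0,1]$. This settles the case $t\geq\frac23$, $\mu\geq\frac12$.

In the remaining cases, either $t\le\frac23$ or both $\mu_l\le1$. By concavity it suffices to prove $v(y_l)\le\mu_l(1-t\mu_l)$. Let $-\lambda$ be the smallest coordinate of $y_l$ and $L=t+\lambda$. The random variable $t-y_{l,b}$ lies in $[0,L]$, so $v(y_l)\le\mu_l(L-\mu_l)$. This suffices if $L\le1$.

If $L>1$, the smallest coordinate alone gives $\mu_l\geq\lambda^2L/(1-t^2)\geq\mu_0$. For $t\geq\frac23$ we conclude by (A.1). For $t\le\frac23$ we need $L-1\le(1-t)\mu_l$, which follows from
$$\lambda^3+t\lambda^2-(1+t)\lambda+1-t^2\geq0 .$$
For $\lambda\in[0,1]$ the left side decreases in $t$. At $t=\frac23$ its minimum is $\frac5{729}$, attained at $\lambda=\frac59$. ∎

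### A.2 The Second Derivative

Since $s>0$, we have $k\geq3$. Let $\delta=1/k$, $\nu=1-\delta$ and $\gamma=1-2\delta$. The matrix $N=QP$ has $i$th row $n_1$, $j$th column $n_2$, and $(i,j)$ entry $m=\nu t$. Replacing $Q$ by $N$ changes $f$ by a constant. With $S=N^\top N^{\circ2}P$, the derivatives at $\theta=0$ are
$$f'=\langle S,A\rangle,\qquad f''=2\langle N,(NA)^{\circ2}\rangle+\langle S,A^2\rangle .$$

Let $A_0=\nu sA$, $\kappa_l=\sum_bn_{l,b}^3$ and $T=(n_2^{\circ2})^\top Nn_1^{\circ2}$. We have
$$NA_0=Pe_ie^\top-n_2n_1^\top,\qquad A_0^2=m(n_1e^\top+en_1^\top)-\nu(n_1n_1^\top+ee^\top).$$
Using $NN^\top=N^\top N=P$, we obtain
$$\langle N,(NA_0)^{\circ2}\rangle=\gamma^2m-2(m^3-2\delta\nu m+\delta^2m)+T,$$
$$n_1^\top Sn_1=\kappa_1,\quad e^\top Se=\kappa_2,\quad n_1^\top Se=m^2-\delta\nu,\quad e^\top Sn_1=m^2-\delta\nu-\nu sf' .$$
So $h:=\nu(f''+\frac tsf')$ satisfies
$$\nu s^2h=(2\nu-2\delta^2)m-2m^3+2T-\nu(\kappa_1+\kappa_2).\tag{A.2}$$

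Let $y_1=n_1-te$ and $y_2=n_2-tPe_i$. These vectors have zero sum and squared norm $\nu s^2$, and $y_{1,j}=y_{2,i}=0$. Put
$$\alpha_l=(1+\delta)t-\sigma(y_l),\qquad \xi_l=\nu t-\alpha_l,\qquad\omega=\nu t^2-\delta .$$
Squaring entrywise gives the orthogonal decompositions
$$Pn_1^{\circ2}=\omega e+\xi_1y_1+z_1,\qquad Pn_2^{\circ2}=\omega Pe_i+\xi_2y_2+z_2,$$
with $|z_l|^2=\nu s^2(v(y_l)-\delta s^2)$. Since $N^\top Pe_i=n_1$ and $N^\top y_2=e-tn_1$,
$$\kappa_l=\nu(t\omega+s^2\xi_l),\qquad T=\nu\big[t\omega^2+s^2\omega(\xi_1+\xi_2)-ts^2\xi_1\xi_2\big]+z_2^\top Nz_1 .$$
Substituting in (A.2) and applying Cauchy–Schwarz yields
$$\begin{aligned}h&=(1+\delta)(\alpha_1+\alpha_2)-2t\alpha_1\alpha_2+\frac{2z_2^\top Nz_1}{\nu s^2}\\&\geq(1+\delta)(\alpha_1+\alpha_2)-2t\alpha_1\alpha_2-v(y_1)-v(y_2)+2\delta s^2 .\end{aligned}\tag{A.3}$$
It remains to prove $h\geq\delta$, for then $f''\geq\delta-|f'|/s\geq\delta/2$.

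### A.3 The Two Kinds of Pivot

**Type (a).** Here $t\geq0$, and all coordinates of $y_1,y_2$ are at most $t$. Let $\alpha=(\alpha_1+\alpha_2)/2$, which equals $\mu+t\delta$ in the notation of Lemma 8.

For $z,z'\perp\mathbf 1$, the number $z^\top N^{\circ2}z'$ is the inner product of $N^\top\operatorname{diag}(z)N$ and $P\operatorname{diag}(z')P$. Their squared Frobenius norms are $\gamma|z|^2$ and $\gamma|z'|^2$. Hence $\|S\|\le\gamma$, and
$$0\le(n_1-e)^\top(S+\gamma I)(n_1-e)=2\nu s^2(\nu-\alpha)+\nu sf' .$$
This gives $1-\mu\geq(\frac34+t)\delta$, so Lemma 8 applies. Moreover,
$$(1+\delta)\alpha-t\alpha^2=\alpha(1+\delta s^2-t\mu)\geq\mu(1-t\mu).$$
Since $\alpha_1\alpha_2\le\alpha^2$, inequality (A.3) gives
$$h\geq2\delta s^2+2(t^2-\tfrac12)_+\,\delta\geq\delta .$$

**Type (b).** Let $\beta=c_0/\sqrt k$. Rows of $Q$ sum to one, so $\delta\le\beta$. It follows that $|t|\le2\beta$ and that all coordinates of $y_l$ are at most $\beta$. Put $\mu_l=\beta-\sigma(y_l)$, and let $-\lambda_l$ be the smallest coordinate of $y_l$. As in Lemma 8,
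$$v(y_l)\le\mu_l(\beta+\lambda_l-\mu_l),\qquad\mu_l\geq\lambda_l^3 .$$
Also,
$$\mu_l\geq\frac{\sum_b|y_{l,b}|^3}{|y_l|^2}-\beta\geq\frac1{2\sqrt k}-\beta.$$
Since $1-\lambda+\lambda^3\geq\frac12$ on $[0,1]$, inequality (A.3) gives
$$h\geq\sum_l\mu_l(1-\lambda_l+\mu_l)-O(\beta)\geq\frac1{2\sqrt k}-O(\beta)\geq\beta\geq\delta$$
when $c_0$ is small. ∎

## B Expansions of the Graduated Objective

Scaling $\phi$ only scales the loss, so assume $\phi_2=1$. Write $\epsilon=\tau^2$, $\mathcal L=\mathcal L_\tau$ and $\Gamma=WW^\top$. We use two standard bounds of Schur: $\|X\circ Y\|\le\|X\|\|Y\|$, and $\|Y\|\le\|X\|^2$ whenever $|Y_{ab}|\le X_{ab}^2$ for all $a,b$.

For centered jointly Gaussian $X,Y$ with variances $z,z'$ and covariance $c$, let
$$K_{pq}(z,z',c)=\mathbb E[\phi^{(p)}(\tau X)\phi^{(q)}(\tau Y)].$$
Recall $a_n(z)=\mathbb E\,\phi^{(n)}(\tau\sqrt z\,x_1)$. Gaussian integration by parts (Price's theorem) gives
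$$\partial_cK_{pq}=\epsilon K_{p+1,q+1},\qquad\partial_zK_{pq}=\tfrac\epsilon2K_{p+2,q},\qquad K_{pq}(z,z',0)=a_p(z)a_q(z').\tag{B.1}$$
Likewise $a_n'=\frac\epsilon2a_{n+2}$. For $p,q\geq1$ it follows that $K_{pq}=\phi_p\phi_q+O(\epsilon(z+z'))$.

Abbreviate $a_n=a_n(1)$ and $a_{n,i}=a_n(|w_i|^2)$. Let $\mathbf a=(a_{1,i})_i$ and $D=\operatorname{diag}(a_{2,i})$. Define
$$\rho=\frac{\mathbb ER}\tau=\frac1\epsilon\sum_i(a_{0,i}-a_0),\qquad\mathbf m=\mathbb E\nabla_x R=W^\top\mathbf a-a_1V^\top\mathbf 1,\qquad\ell=\frac{\phi_1\sqrt k}\epsilon\,\mathbf m,$$
$$\varsigma=\max(1,\|W\|),\qquad\eta=\epsilon\varsigma^2,\qquad\chi=\|W^\top W-\Pi\|+\max_i\big||w_i|^2-1\big|,$$
where $\Pi=V^\top V$. We assume $\eta\le1$.

Stein's lemma gives
$$\nabla\mathcal L=(\mathcal K+\Lambda)W-\mathcal K'V .\tag{B.2}$$
Here $\mathcal K_{ia}=K_{11}(\Gamma_{ii},\Gamma_{aa},\Gamma_{ia})$ and $\mathcal K'_{ij}=K_{11}(\Gamma_{ii},1,W_{ij})$. The matrix $\Lambda$ is diagonal, with $\Lambda_{ii}=\tau\,\mathbb E[R\,\phi''(\tau w_i^\top x)]$. Taylor's theorem in $c$ and the Schur bounds give
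$$\begin{aligned}\mathcal K&=\mathbf a\mathbf a^\top+\epsilon D\Gamma D+\tfrac12\epsilon^2\phi_3^2\,\Gamma^{\circ2}+O(\eta^3),\\ \mathcal K'&=a_1\mathbf a\mathbf 1^\top+\epsilon a_2DWV^\top+\tfrac12\epsilon^2\phi_3^2(WV^\top)^{\circ2}+O(\eta^3),\\ \Lambda_{ii}&=\epsilon a_{2,i}\rho+\epsilon a_{3,i}\,\mathbf m^\top w_i+\tfrac12\epsilon^2\phi_4\,w_i^\top(W^\top W-\Pi)w_i+O(\eta^3).\end{aligned}\tag{B.3}$$
For $n\geq1$ we have $a_{n,i}=a_n+O(\epsilon\chi)$. Therefore
$$\begin{aligned}\epsilon^{-1}\nabla\mathcal L={}&u\ell^\top+W(W^\top W-\Pi+\rho I)+\tfrac12\epsilon\phi_3^2\big(\Gamma^{\circ2}W-(WV^\top)^{\circ2}V\big)\\&+O\big(\eta\,(|\ell|+\varsigma\chi+\varsigma|\rho|+\eta\varsigma^3)\big).\end{aligned}\tag{B.4}$$
The definitions of $\ell$ and $\rho$ give
$$(W-V)^\top u=O\big(\epsilon(|\ell|+\varsigma\chi)\big),\qquad2\rho=\|W\|_F^2-k+O\Big(\eta\sum_i\big||w_i|^2-1\big|\Big).\tag{B.5}$$
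For a unit vector $y$, the Gaussian Poincaré inequality gives
$$\|\partial_yR\|_{L^2}\le|\mathbf m|+O(\tau\varsigma^2),\qquad\|R\|_{L^2}\le\tau|\rho|+|\mathbf m|+O\big(\tau(\|W\|_F^2+k)\big).\tag{B.6}$$

Finally, suppose $d=k$. Separating the affine part of $R$ and using $\sum_bW_{ab}^2=\Gamma_{aa}$ gives the exact formula
$$\mathcal L=\tfrac12\epsilon\rho^2+\tfrac12|\mathbf m|^2+\tilde{\mathcal L},\qquad\tilde{\mathcal L}=\epsilon\,\Phi(\Gamma)-\epsilon^2G(W),\tag{B.7}$$
where
$$\Phi=\frac12\sum_{a,b}\int_0^{\Gamma_{ab}}(\Gamma_{ab}-c)K_{22}(\Gamma_{aa},\Gamma_{bb},c)\,dc-\frac{a_2}2\sum_ia_{2,i}\Gamma_{ii}+\text{const},$$
$$G=\sum_{a,b}g_a(W_{ab}),\qquad g_a(w)=\frac12\int_0^w(w-c)^2K_{33}(\Gamma_{aa},1,c)\,dc .$$

## C Proof of Theorem 4

Let $W$ have zero gradient, positive semidefinite Hessian and $\|W\|_F\le r$. Put $\iota=\epsilon r^2$, which may be assumed smaller than any given constant. Note that $\eta\le\iota$ and $\epsilon k\le\iota$.

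Steps 1 and 2 place $W$ near a point $Q\in\mathcal G$. Steps 3 and 4 place $Q$ near a permutation. Step 5 shows that $W$ equals that permutation.

### C.1 Step 1: Reduction to $\mathcal G$

Let $\kappa=\varsigma^2+|\rho|$, which is $O(r^2)$. By (B.4), $|\ell|=O(\varsigma\kappa)$. So both $\mathbf m$ and $(W-V)^\top u$ are $O(\iota\varsigma)$. Put $U=PW$ and $\Pi_0=V^\top PV$. Multiplying (B.4) by $P$ and using (B.5) gives
$$(UU^\top+\rho I)U=U\Pi_0+O(\iota\varsigma\kappa),\tag{C.1}$$
$$2\rho=\|U\|_F^2-(k-1)+O(\iota\kappa).\tag{C.2}$$

We claim that, for unit vectors $p\perp\mathbf 1$ and $y\in\operatorname{range}\Pi_0$,
$$|U^\top p|^2+C_1|Uy|^2+\rho\geq1-O(\iota\kappa)\tag{C.3}$$
with a constant $C_1\geq1$.

First take $p\perp\mathbf a$ instead. Put $\psi=\sum_ip_i\phi'(\tau w_i^\top x)$ and $\Psi=\psi^2+\tau R\sum_ip_i^2\phi''(\tau w_i^\top x)$. The Hessian along $py^\top$ is
$$\mathbb E[(y^\top x)^2\Psi]=\mathbb E\Psi+\mathbb E\,\partial_y^2\Psi .$$
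By (B.3),
$$\mathbb E\Psi=p^\top(\mathcal K+\Lambda)p=\epsilon\big(|W^\top p|^2+\rho+O(\iota\kappa)\big).$$
In $\mathbb E\,\partial_y^2\Psi$, the term with both derivatives on $R$ equals $\epsilon(-1+O(\eta)+O(|Wy|^2))$. All other terms are $O(\epsilon(|Wy|^2+\iota\kappa))$, because
$$\|\psi\|_{L^2}=O(1),\qquad|\partial_y\psi|=O(\tau|Wy|),\qquad|\partial_y^2\psi|=O(\epsilon|Wy|^2),$$
and (B.6) gives $\|\partial_yR\|_{L^2}=O(\sqrt\iota\,\varsigma)$ and $\tau\|R\|_{L^2}=O(1)$. Passing from $p\perp\mathbf a$ to $p\perp\mathbf 1$ moves $p$ by $O(\eta)$. Since $|Wy|^2=|Uy|^2+O(\iota\kappa)$, this proves (C.3).

Next,
$$\|U\|^2+\rho\le1+O(\iota\kappa).\tag{C.4}$$
If $\|U\|\geq\frac12$, this follows by testing (C.1) on the top singular vectors of $U$. Otherwise it follows from (C.2). If $\rho<0$, averaging (C.3) over $p,y$ and using (C.2) gives $\rho\geq-O(1+\iota\kappa)$. Hence $\kappa=O(1+\iota\kappa)$, that is, $\kappa=O(1)$.

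We now show $|Uy|\geq c_1:=0.1/\sqrt{C_1}$ for all unit $y\in\operatorname{range}\Pi_0$. Suppose this fails. The map $U\Pi_0$ acts between two spaces of dimension $k-1$, so there is a unit $p\perp\mathbf 1$ for which $z=U^\top p$ has $|\Pi_0z|<c_1$. Testing (C.1) on $p,z$ and using $|Uz|\geq|z|^2$ gives
$$|z|^2(|z|^2+\rho)\le0.01+O(\iota).$$
By (C.3), $|z|^2+\rho\geq0.98$, and therefore $\rho\geq0.9$. Then (C.4) gives $\|U\|^2\le0.2$, and (C.2) gives $\rho<0$, a contradiction.

Multiplying (C.1) by $\Pi_0$ and inverting $U\Pi_0$ gives $UU^\top=(1-\rho)P+O(\iota)$. Taking the trace and using (C.2) gives $\rho=O(\iota)$. Then (C.1) gives $U=U\Pi_0+O(\iota)$.

Let $Q\in\mathcal G$ act on $\mathbf 1^\perp$ as the orthogonal polar factor of $UV^\top P$. We have shown that $W=QV+O(\iota)$. By (B.3), $\mathcal K+\Lambda\succeq\frac\epsilon2I$. So (B.2) forces the last $d-k$ columns of $W$ to vanish, and we may assume $d=k$.

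### C.2 Step 2: The First Correction

Let $E=Q^\top W-I$. Then $E=O(\iota)$, $\chi=O(\|E\|)$, and $PEP$ is symmetric. Put
$$\omega=\|E\|+|\ell|+|\rho|+\epsilon,\qquad\beta=(\|E\|+\epsilon)\,\omega,\qquad Y=\tfrac12\epsilon\phi_3^2(I-Q^\top Q^{\circ2}).$$
Note that $Y=PYP=O(\epsilon)$. Equations (B.4) and (B.5) become
$$u\ell^\top+E+E^\top+\rho I+Y=O(\beta),\qquad E^\top u=O(\beta),\qquad\rho=\operatorname{tr}E+O(k\beta).$$
Applying the first equation to $u$ and projecting by $P$ gives $PEu=O(\beta)$. Hence $E=PEP+O(\beta)$, and compressing by $P$ gives
$$2E+\rho P+Y=O(\beta).$$
Its trace gives $\rho=O(\epsilon+\beta)$. The same bound follows for $E$, and then for $\ell$. Since $\beta=O(\iota\omega)$, we get $\omega=O(\epsilon)$ and $\beta=O(\epsilon^2)$. Therefore
$$W=Q+\alpha_0uu^\top+\alpha_1Q+\alpha_2Q^{\circ2}+O(\epsilon^2)\tag{C.5}$$
for scalars $\alpha_0,\alpha_1,\alpha_2=O(\epsilon)$.

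### C.3 Step 3: Every Pivot Is Close to One

Take a pivot $(i,j)$ of $Q$ with $s>0$, and let $A,f$ be as in Section 4. Along $We^{\theta A}$, the quantities $\rho$, $|\mathbf m|$ and $\Gamma$ are constant. By (B.7), $G(We^{\theta A})$ has zero first derivative and nonpositive second derivative at $\theta=0$.

Since $\Gamma_{aa}=1+O(\epsilon)$, equation (B.1) gives
$$g_a'(w)=\tfrac12a_3^2w^2+\tfrac16\epsilon\phi_4^2w^3+O(\epsilon^2w^2),\qquad g_a''(w)=a_3^2w+O(\epsilon).$$
The matrix $A$ has nuclear norm $2$, so operator-norm errors contribute no factor of $k$. The second-order condition therefore gives $f''(0)\le O(\epsilon)<\frac1{2k}$.

In the first-order condition, insert (C.5). Using $u^\top A=0$ and $\langle X,XA\rangle=0$ for every $X$, we get
$$|f'(0)|=O\big(\epsilon\,|\langle Q^{\circ3},QA\rangle|+\epsilon^2\big).\tag{C.6}$$

Write $A=\hat y\hat e^\top-\hat e\hat y^\top$, where $\hat y,\hat e$ are the unit vectors along $n_1-te$ and $e=e_j-\mathbf 1/k$. Note that $\hat y_j=0$. With $Z=Q^\top Q^{\circ3}$, the inner product in (C.6) is $\hat y^\top(Z-Z^\top)\hat e$.

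Since $t\geq-\frac12$, row $i$ and column $j$ of $Q$ lie within $2s$ of $e_j$ and $e_i$ respectively. So $Ze_j$ and $Z^\top e_j$ both equal $e_j+O(s)$. Also,
$$|(Z-Z^\top)\mathbf 1|\le\zeta:=|Q^{\circ3}\mathbf 1-\mathbf 1|+|(Q^{\circ3})^\top\mathbf 1-\mathbf 1| .$$
Hence $|f'(0)|=O(\epsilon s+\epsilon(1+\zeta)/k)$. But Lemma 3 forces $|f'(0)|>\frac s{2k}$. As $\epsilon k\le\iota$, every pivot satisfies
$$s=O\big(\epsilon(1+\zeta)\big).\tag{C.7}$$

### C.4 Step 4: Every Row Contains a Pivot

Call an entry *matched* if it exceeds $\frac34$. Matched entries are pivots of type (a), and they lie in distinct rows and columns. Conversely, $\zeta\le4\sqrt k$, so every pivot has $s=O(\iota/\sqrt k)$ and is matched.

Suppose that $n$ rows, and hence $n$ columns, contain no matched entry. In a matched row or column, the cubes sum to $1+O(\iota/\sqrt k)$. So $\zeta\le4\sqrt n+1$, and (C.7) improves to
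$$s=O\big(\epsilon(1+\sqrt n)\big).$$

Assume $n\geq1$. The entries of the unmatched rows sum to $n$. By Cauchy–Schwarz in each matched column, those columns contribute at most
$$O(k\cdot\sqrt n\cdot\epsilon\sqrt n)=O(\iota n)<n .$$
The unmatched $n\times n$ block therefore has a positive largest entry. All entries of its row and column outside the block are $O(\iota/\sqrt k)$, which is below $c_0/\sqrt k$.

If this largest entry is at least $c_0/\sqrt k$, it is a pivot of type (a). Otherwise it is a pivot of type (b). In both cases it is matched, a contradiction.

Thus $n=0$, and every matched entry has $s=O(\epsilon)$. After permuting rows, $\Delta=W-I$ satisfies
$$\|\Delta\|_F=O(\epsilon\sqrt k)=O(\tau\sqrt\iota).$$

### C.5 Step 5: Local Uniqueness

Let $R_\theta$ be the residual of $I+\theta\Delta$, so that $\dot R_0=\sum_{a,b}\Delta_{ab}\,\phi'(\tau x_a)x_b$. Then
$$\mathbb E\,\partial_a^2\partial_b\dot R_0=\epsilon a_3\Delta_{ab}\quad(a\neq b),\qquad\mathbb E\,\partial_a^3\dot R_0=(3\epsilon a_3+\epsilon^2a_5)\Delta_{aa}.$$
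These are distinct Hermite coefficients, so $\|\dot R_0\|_{L^2}\geq c_2\epsilon\|\Delta\|_F$ for a constant $c_2>0$. The computation is valid for any $\Delta$ and any $d\geq k$. It therefore also proves that the Hessian at $V$ is positive definite.

On the other hand,
$$\|\ddot R_\theta\|_{L^2}=O(\tau\|\Delta\|_F^2)=O(\sqrt\iota\,\epsilon\|\Delta\|_F).$$
So $R_1$ and $\dot R_1$ both lie within $O(\sqrt\iota)\|\dot R_0\|_{L^2}$ of $\dot R_0$. It follows that $\langle\nabla\mathcal L(W),\Delta\rangle=\mathbb E[R_1\dot R_1]>0$ unless $\Delta=0$. ∎

## D Proof of Theorem 6

Take $d=k$ until the last paragraph. Let $\tilde R$ be $R$ with its affine part removed, so that $\tilde{\mathcal L}=\frac12\mathbb E\tilde R^2$. We find a local minimum of $\tilde{\mathcal L}$ and show that restoring the affine part only moves it.

### D.1 Step 1: A Flipped Neuron

Let $W_1=\operatorname{diag}(-\varrho,1,\dots,1)$ with $\varrho$ near $1$. Put $b_n=a_n(\varrho^2)$ and
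$$r_2=\varrho^2b_2-a_2=(\varrho^2-1)(1+O(\epsilon)).$$
Here $\tilde R$ depends only on $x_1$ and is orthogonal to $1$ and $x_1$. So all entries of $\nabla\tilde{\mathcal L}(W_1)$ vanish, except possibly the $(1,1)$ entry.

Let $(k_{pq})$ be the covariance matrix of $\phi'(-\tau\varrho x_1)$ and $\phi'(\tau x_1)$. Let
$$\lambda=\tau\,\mathbb E[\tilde R\,\phi''(-\tau\varrho x_1)]=O(\epsilon^2|r_2|+\epsilon^3).$$
By Stein's lemma, the $(1,1)$ entry vanishes exactly when
$$k_{11}+\lambda+k_{12}/\varrho=0 .\tag{D.1}$$
By (B.1), the left side equals
$$\epsilon b_2r_2+\tfrac12\epsilon^2\phi_3^2(\varrho^4+\varrho)+O(\epsilon^2|r_2|+\epsilon^3).$$
The intermediate value theorem gives a root with $\varrho^2=1-\epsilon\phi_3^2+O(\epsilon^2)$, which we now fix. The cubic part of $\tilde R$ dominates, so $\tilde{\mathcal L}(W_1)\asymp\epsilon^2$.

### D.2 Step 2: Its Hessian

By independence of the coordinates of $x$, the Hessian of $\tilde{\mathcal L}$ at $W_1$ splits over diagonal entries and pairs $(\Delta_{ab},\Delta_{ba})$. A diagonal entry contributes $\asymp\epsilon\Delta_{aa}^2$. A pair with $a,b\geq2$ contributes
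$$\epsilon a_2^2(\Delta_{ab}+\Delta_{ba})^2+(k_{22}-\epsilon a_2^2)(\Delta_{ab}^2+\Delta_{ba}^2),$$
where $k_{22}-\epsilon a_2^2\asymp\epsilon^2$.

The pair $p=\Delta_{1b}$, $q=\Delta_{b1}$ contributes
$$(k_{11}+\lambda)p^2-2\epsilon\varrho a_2b_2\,pq+(k_{22}+\epsilon a_2r_2)q^2 .$$
By (D.1) and (B.1), this equals
$$\epsilon a_2b_2(p-\varrho q)^2+\tfrac12\epsilon^2a_3^2(q^2-\varrho p^2)+\big(\tfrac16\epsilon^3\phi_4^2+O(\epsilon^4)\big)(p^2+q^2).$$
Use the variables $\epsilon^{1/2}(p-\varrho q)$ and $\epsilon^{3/2}q$. As $\epsilon\to0$, the matrix of this form tends to
$$\begin{pmatrix}1&-\phi_3^2/2\\-\phi_3^2/2&\frac34\phi_3^4+\frac13\phi_4^2\end{pmatrix}.$$
Its determinant is $\frac12\phi_3^4+\frac13\phi_4^2$, so it is positive definite for every generic $\phi$.

Write $W_1=H_1O_1$ with $O_1=\operatorname{diag}(-1,1,\dots,1)$. Introduce polar coordinates $z=(B,A',\xi)$ by
$$W=(H_1+B)\,O_1\exp\big(A'+A(\xi)\big),\qquad A(\xi)=e_1\xi^\top-\xi e_1^\top .$$
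Here $B$ is symmetric, $A'$ is skew with zero first row and column, and $\xi\perp e_1$. To first order, $p-\varrho q=(1+\varrho)B_{1b}$ and $q=-B_{1b}-\xi_b$. Hence at $z=0$,
$$\nabla^2\tilde{\mathcal L}[\dot z,\dot z]\asymp\|\dot z\|_\epsilon^2:=\epsilon\|\dot B\|_F^2+\epsilon^2\|\dot A'\|_F^2+\epsilon^3|\dot\xi|^2 .\tag{D.2}$$

### D.3 Step 3: The Hessian at Nearby Symmetric Points

We first bound derivatives. In a fixed Frobenius neighborhood of $z=0$, the derivatives of $\Phi$ and $G$ of orders $2$ to $4$ are $O(1)$, as multilinear forms in the Frobenius norm. Those of $G-\frac16\phi_3^2\sum W_{ab}^3$ are $O(\epsilon)$.

To see this, differentiate $G$ $n$ times along a matrix $\Delta$ with rows $\Delta_a$. A term with $q$ derivatives on $W_{ab}$ is
$$O\big(|W_{ab}|^{(3-q)_+}|\Delta_{ab}|^q|\Delta_a|^{n-q}\big).$$
These terms sum to $O(\|\Delta\|_F^n)$ for $n\geq2$. Also $\nabla G=O(1)$ in operator norm, and derivatives of the coordinate map of order at least two are bounded in nuclear norm. The chain rule now gives the claim for $G$. The same argument applies to $\Phi$, with $\Gamma$ in place of $W$ and exponent $(2-q)_+$. The last claim holds because $K_{33}-\phi_3^2$ and its derivatives are $O(\epsilon)$.

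Call $z$ *symmetric* if it is invariant under permutations of the indices $2,\dots,k$. Then $A'=0$ and $\xi_2=\dots=\xi_k$. Let $M\geq1$ be a constant, fixed below, and let $\Omega$ be the set of symmetric $z$ with $\|z\|_\epsilon^2\le M^2\epsilon^3/k$. Put $\vartheta=M/\sqrt{\epsilon k}$, which is small when the constant $C$ of the theorem is large. On $\Omega$,
$$\|B\|_F\le\vartheta\epsilon^{3/2},\qquad|\xi|\le\vartheta\epsilon^{1/2},\qquad\|\xi\|_\infty\le2\vartheta^2\epsilon .$$

Between $0$ and a point of $\Omega$, the Hessian of $\epsilon\Phi$ changes by $O(\epsilon\|B\|_F)$, and only in the $B$ block. The Hessian of $\epsilon^2G$ changes by $O(\vartheta\epsilon^{5/2})$. These changes are $O(\vartheta)\|\dot z\|_\epsilon^2$ in every block except the $\xi\xi$ block.

For that block, note that the odd part of $\xi\mapsto\sum_{a,b}(W_1e^{A(\xi)})_{ab}^3$ is
$$-(1+\varrho^3)\Big(\frac{\sin|\xi|}{|\xi|}\Big)^3\sum_b\xi_b^3 .$$
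So the change in the $\xi\xi$ block is
$$O\big(\epsilon^2(\|\xi\|_\infty+\epsilon|\xi|+|\xi|^2+\|B\|_F)\big)=O(\vartheta\epsilon^3).$$
Thus (D.2) holds at all points of $\Omega$ and in all directions, with constants independent of $M$. In particular,
$$\tilde{\mathcal L}(z)-\tilde{\mathcal L}(0)\asymp\|z\|_\epsilon^2\quad\text{on }\Omega .\tag{D.3}$$

### D.4 Step 4: A Stationary Point of the Full Objective

We construct a comparison point. Choose $H_1+B=\operatorname{diag}(\varrho,h,\dots,h)$ with $h=1+O(\epsilon/k)$ such that $\rho=0$. Since $\sum_i\big||w_i|^2-1\big|=O(\epsilon)$, equation (B.5) gives $\|W\|_F^2=k+O(\epsilon^2)$.

Consequently, the vector $O_1(H_1+B)\mathbf a$ has squared length $ka_1^2+O(\epsilon^2)$. It makes an angle $O(k^{-1/2})$ with $a_1\mathbf 1$. A symmetric $\xi$ of that size aligns the two vectors and leaves $|\mathbf m|=O(\epsilon^2/\sqrt k)$. The resulting point satisfies
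$$\|z\|_\epsilon^2=O(\epsilon^3/k),\qquad\mathcal L(z)\le\tilde{\mathcal L}(0)+O(\epsilon^3/k).$$

Fix $M$ large. By (D.3), a minimizer $z_*$ of $\mathcal L$ on $\Omega$ lies in the relative interior of $\Omega$. The gradient at a symmetric point is symmetric, so $z_*$ is a stationary point of $\mathcal L$. It satisfies $\rho=O(\epsilon/\sqrt k)$ and $\mathcal L(z_*)\asymp\epsilon^2>0$.

To bound $\mathbf m$ at $z_*$, differentiate in $W$ along $u\mathbf m^\top/|\mathbf m|$. The three terms of (B.7) have derivatives
$$O(\epsilon^2/\sqrt k),\qquad(\phi_1+O(\epsilon))\sqrt k\,|\mathbf m|,\qquad O(\sqrt\epsilon\,\|z_*\|_\epsilon),$$
the last by (D.2) on $\Omega$. They sum to zero, so
$$|\mathbf m|=O(M\epsilon^2/k).\tag{D.4}$$

### D.5 Step 5: It Is a Local Minimum

Let $\dot z$ be orthogonal to the symmetric subspace, so that $\dot\xi\perp\mathbf 1$. Since $\rho$ depends only on $B$, the Hessian of $\frac12\epsilon\rho^2$ at $z_*$ is at least $-O(\epsilon|\rho|)\|\dot B\|_F^2$. This is negligible against (D.2).

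The Hessian of $\frac12|\mathbf m|^2$ is at least $-|\mathbf m||\ddot{\mathbf m}|$, and the second derivative of $\mathbf m$ is $O(\sqrt k)$. By (D.4), every block other than $\xi\xi$ loses at most $O(\vartheta\epsilon^{5/2})$.

For the $\xi\xi$ block, put $\mathbf v=O_1(H_1+B)\mathbf a$. Then $\mathbf v\perp\dot\xi$ and $\mathbf v_1=O(M)$, so
$$\ddot{\mathbf m}=A(\dot\xi)^2\mathbf v+O(|\xi|\,|\mathbf v|\,|\dot\xi|^2)=O(M|\dot\xi|^2).$$
The loss in this block is $O(M^2\epsilon^2/k)=O(\vartheta^2\epsilon^3)$.

Hence the Hessian of $\mathcal L$ is positive definite transversally to the symmetric subspace, at $z_*$ and by continuity near $z_*$. For a symmetric $z$ near $z_*$ and a small transversal $z^\perp$, it follows that
$$\mathcal L(z+z^\perp)\geq\mathcal L(z)\geq\mathcal L(z_*).$$
So $z_*$ is a local minimum. Its distance from $V$ is $2+O(\epsilon+M/\sqrt k)\le3$.

For $d>k$, pad $W$ with zero columns. By (B.2), the gradient in those columns vanishes whenever the columns do, and the Hessian in each of them is $\mathcal K+\Lambda$. This matrix is positive definite, because $\mathcal K\succeq\frac\epsilon2I$ and $\|\Lambda\|=O(\tau\|R\|_{L^2})=O(\epsilon^{3/2})$. The same transversal argument shows that the padded point is a local minimum. ∎
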